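# An almost everywhere convergent inertial algorithm for the split inclusion problem in $p$-uniformly convex and uniformly smooth function spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kumar and Tamrakar proved norm convergence of an inertial shrinking projection algorithm for a solvable split inclusion and fixed point problem in $p$-uniformly convex and uniformly smooth Banach spaces. We strengthen the mode of convergence. Given a bounded linear operator $S$ from the space into $L^r(\mu)$, $1<r<\infty$, we add a convex term of weight $\varepsilon$ to the projection step. For $\varepsilon=0$ the earlier conclusion is recovered. For $\varepsilon>0$, with bounded inertia and the usual step sizes, the iterates $x_n$ converge in norm to a solution and $Sx_n$ also converges almost everywhere. Its maximal function and its $\kappa$-variation belong to $L^r$ whenever $\kappa>2$ and $\kappa\ge r$. The limit is within Bregman distance $O(\varepsilon)$ of the nearest solution. For deterministic resolvent methods in $L^2(0,1)$, neither this tolerance nor the restriction $\kappa>2$ can be removed.

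**Keywords and Phrases:** Split inclusion problem, shrinking projection, almost everywhere convergence, maximal inequality, variation.

**2020 AMS Mathematics Subject Classification:** 47J25, 47H05, 46E30, 65J15.

## 1 Introduction

Let $E_1,E_2$ be real Banach spaces, $A:E_1\to E_2$ a bounded linear operator, and $B_i:E_i\to2^{E_i^*}$ maximal monotone operators. The split inclusion problem, posed in Hilbert spaces by Moudafi [18], is:

$$\text{find } x\in E_1\quad\text{with}\quad 0\in B_1x\quad\text{and}\quad 0\in B_2(Ax).\tag{1.1}$$

We write $\Omega$ for its solution set. When $B_1,B_2$ are the normal cones of closed convex sets $C,Q$, it becomes the split feasibility problem of Censor and Elfving [6]: find $x\in C$ with $Ax\in Q$.

In Hilbert spaces, Byrne *et al.* [5] proved weak convergence of

$$x_{n+1}=(I+\lambda B_1)^{-1}\big(x_n-\gamma A^*(I-(I+\lambda B_2)^{-1})Ax_n\big),\qquad 0<\gamma<2/\|A\|^2.$$

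López *et al.* [16] introduced step sizes that do not involve $\|A\|$. Norm convergent methods in Banach spaces were given by Bello Cruz and Shehu [3] and by Cholamjiak *et al.* [7].

Kumar and Tamrakar [13] treated (1.1) together with a Bregman relatively nonexpansive mapping $T$. They compute a point $y_n$ from an inertial point $v_n$ and then take a shrinking projection step in the sense of [22]:

$$C_{n+1}=\{u\in C_n:\Delta_p(y_n,u)\le\Delta_p(v_n,u)\},\qquad x_{n+1}=\Pi_{C_{n+1}}x_0.\tag{1.2}$$

Their Theorem 3.1 states that $x_n$ converges in norm to $x^*=\Pi_{\Omega\cap F(T)}x_0$. Related theorems allow more general spaces [8, 11], other classes of mappings [19, 20], or perturbations [24]. In all of them the conclusion is norm convergence.

The standard examples of these spaces are spaces of functions. There, norm convergence does not guarantee that the values of the iterates settle at even one point. This is a real defect: we show that (1.2) can diverge almost everywhere in $L^2(0,1)$. Pointwise theorems are known for projections onto special sets, such as the subspaces defined by $\sigma$-algebras [2]. To our knowledge, none is known for the general problem (1.1).

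The aim of this paper is to obtain one, for solvable problems in $p$-uniformly convex and uniformly smooth spaces, under the parameter conditions of Section 3.

- Theorem 3.1 modifies the last step of (1.2), given a bounded linear $S:E_1\to L^r(\mu)$ with $1<r<\infty$. The iterates converge in norm to a solution as close to $x^*$ as desired. In addition, $Sx_n$ converges almost everywhere and satisfies maximal and variational inequalities. No compactness or error bound is assumed.
- Theorem 4.1 does the same for closed subspaces of $L^p$, $p\ge2$, with one ordinary Bregman projection per step. Only the projected point changes, by an explicit formula.
- Theorem 5.1 concerns deterministic resolvent methods in $L^2(0,1)$. Any such method that always converges to $x^*$ itself diverges almost everywhere on some problem. The range of variation exponents in our theorems is also optimal there.

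Several ideas are borrowed. Our estimates are modelled on the martingale inequalities of Doob [9] and Lépingle [14]. Deterministic forms of Doob's inequalities appear in [1], and martingale inequalities are turned into online algorithms in [10]. The added term is built from the play operators of hysteresis theory [12], whose relation to variation is studied in [15]. Estimating variation by sorting jumps into dyadic sizes is standard; see [4].

## 2 Preliminaries

Let $p\ge2$ and $1/p+1/q=1$. A Banach space $E$ is $p$-uniformly convex if its modulus of convexity satisfies $\delta_E(t)\ge ct^p$ for some $c>0$. Let $E$ be $p$-uniformly convex and uniformly smooth. Then $E$ is reflexive, and the derivative $J=J_E^p$ of $\|\cdot\|^p/p$ is a norm-to-norm homeomorphism onto $E^*$. The Bregman distance is

$$\Delta_p(x,y)=\tfrac1q\|Jx\|^q-\langle Jx,y\rangle+\tfrac1p\|y\|^p.$$

It is jointly continuous, strictly convex in $y$ and convex as a function of $Jx$. It satisfies

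$$\Delta_p(x,u)=\Delta_p(x,y)+\Delta_p(y,u)+\langle Jy-Jx,u-y\rangle.\tag{2.1}$$

For a nonempty closed convex set $C$, the Bregman projection $\Pi_Cx$ is the minimizer of $\Delta_p(x,\cdot)$ on $C$. It is characterized by

$$\langle J\Pi_Cx-Jx,u-\Pi_Cx\rangle\ge0,\qquad u\in C.\tag{2.2}$$

**Lemma 2.1** ([26]). *There are $c_p,C_q>0$ such that, for $x,y\in E$ and $\xi,\eta\in E^*$,*

$$\Delta_p(x,y)\ge c_p\|x-y\|^p,\qquad \|\xi-\eta\|^q\le\|\xi\|^q-q\langle\eta,J^{-1}\xi\rangle+C_q\|\eta\|^q.$$

**Definition 2.2.** A mapping $T:E\to E$ with fixed point set $F(T)\neq\emptyset$ is *Bregman relatively nonexpansive* if:

1. $\Delta_p(Tx,u)\le\Delta_p(x,u)$ for $x\in E$ and $u\in F(T)$;
2. $u_n\rightharpoonup u$ and $\|u_n-Tu_n\|\to0$ imply $u\in F(T)$.

The order of the arguments is the one used in [13, (3.2)]. The set $F(T)=\bigcap_x\{u:\Delta_p(Tx,u)\le\Delta_p(x,u)\}$ is closed and convex.

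From now on $J=J^p_{E_1}$ and $J_2=J^p_{E_2}$. For $\lambda_1,\lambda_2>0$, the resolvents

$$N_{\lambda_1}^{B_1}=(J+\lambda_1B_1)^{-1}J,\qquad M_{\lambda_2}^{B_2}=(I+\lambda_2J_2^{-1}B_2)^{-1}$$

are single-valued and everywhere defined, and

$$\lambda_1^{-1}(Jx-JN_{\lambda_1}^{B_1}x)\in B_1N_{\lambda_1}^{B_1}x,\qquad \lambda_2^{1-p}J_2(y-M_{\lambda_2}^{B_2}y)\in B_2M_{\lambda_2}^{B_2}y.\tag{2.3}$$

A maximal monotone operator has a closed graph and a closed convex set of zeros.

The rest of this section concerns a real sequence $\{s_n\}_{n\ge1}$. Put

$$\mathcal M(s_n)=\sup_n|s_n|,\qquad \mathcal V_\kappa(s_n)=\sup_{n_0<\dots<n_k}\Big(\sum_{i=1}^k|s_{n_i}-s_{n_{i-1}}|^\kappa\Big)^{1/\kappa}.$$

Write $\mathcal M_N$ and $\mathcal V_{\kappa,N}$ when only indices up to $N$ are used. If $\mathcal V_\kappa(s_n)<\infty$, then $\{s_n\}$ converges.

Fix $1<r<\infty$ and set

$$r'=\frac r{r-1},\qquad \varphi(t)=|t|^{r-1}\operatorname{sgn}t,\qquad \sigma_j=1-2^{-j},\qquad \omega_j=\frac1{j(j+1)}\qquad(j\ge1).$$

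Let $\operatorname{med}$ denote the median of three numbers, and define

$$b_n^j=\begin{cases}s_n,&n\le j,\\ \operatorname{med}\{b_{n-1}^j,\ \sigma_js_n,\ s_n\},&n>j,\end{cases}\tag{2.4}$$

$$h_n=\sum_{j\ge1}\omega_j\varphi(b_n^j)=\frac{\varphi(s_n)}n+\sum_{j<n}\omega_j\varphi(b_n^j).\tag{2.5}$$

Thus, after time $j$, the number $b^j_n$ moves only as much as is needed to stay between $\sigma_js_n$ and $s_n$. We have $h_{n+1}=H_n(s_{n+1})$, where

$$H_n(t)=\frac{\varphi(t)}{n+1}+\sum_{j\le n}\omega_j\varphi\big(\operatorname{med}\{b_n^j,\sigma_jt,t\}\big)\tag{2.6}$$

is determined by $s_1,\dots,s_n$.

**Lemma 2.3.** *For every $n\ge1$:*

1. *$H_n$ is continuous and nondecreasing, $|H_n(t)|\le|t|^{r-1}$, and $tH_n(t)\ge2^{1-r}|t|^r$;*
2. *$H_n(s_n)=h_n$, and $h_{n+1}-h_n=\vartheta_n(\varphi(s_{n+1})-\varphi(s_n))$ for some $\vartheta_n\in[0,1]$.*

*Proof.* The weights in (2.6) add up to one, and each median lies between $t/2$ and $t$. This gives the two bounds. Next,

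$$\varphi(\operatorname{med}\{b,\sigma t,t\})=\operatorname{med}\{\varphi(b),\sigma^{r-1}\varphi(t),\varphi(t)\},$$

so $H_n(t)$ is a nondecreasing $1$-Lipschitz function of $\varphi(t)$. Finally, $b_n^j$ lies between $\sigma_js_n$ and $s_n$, so $H_n(s_n)=h_n$. The remaining assertions follow. $\square$

**Lemma 2.4.** *Let $\kappa>2$ and $\kappa\ge r$. There is $K=K(r,\kappa)$ such that, for every real sequence and every $N\ge2$,*

$$\mathcal M_N^r+\mathcal V_{\kappa,N}^r\le KQ_N,$$

*where*

$$Q_N=s_Nh_N-s_2h_1+\sum_{n=2}^{N-1}h_n(s_n-s_{n+1})+\sum_{n=1}^N2^{3-n}|s_n|^r.$$

*Proof.* Put $\psi(t)=|t|^r\operatorname{sgn}t$. Consider one update $b'=\operatorname{med}\{b,\sigma s,s\}$ with $0<\sigma\le1$, and let $\beta=(1-\sigma)/(2\sigma)$. We claim that

$$r's\,(\varphi(b')-\varphi(b))\ge(1+\beta)(|b'|^r-|b|^r)+\beta|\psi(b')-\psi(b)|.\tag{2.7}$$

If $b<b'$, then $b'=\min\{\sigma s,s\}$, and for $t\in[b,b']$,

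$$s\ge\max\{t,t/\sigma\}=(1+\beta)t+\beta|t|.$$

If $b>b'$, then $b'=\max\{\sigma s,s\}$, and for $t\in[b',b]$,

$$s\le\min\{t,t/\sigma\}=(1+\beta)t-\beta|t|.$$

In either case multiply by $r'\varphi'(t)$ and integrate from $b$ to $b'$. Since $r't\varphi'(t)=(|t|^r)'$ and $r'|t|\varphi'(t)=\psi'(t)$, we obtain (2.7).

For $j<N$ put

$$W_j=\sum_{n=j+1}^N|\psi(b_n^j)-\psi(b_{n-1}^j)|,\qquad\text{and let}\qquad G=\sum_{j<N}\omega_j2^{-j}W_j.$$

Apply (2.7) with $\sigma=1$ for $2\le n\le j$, and with $\sigma=\sigma_j$ for $n>j$. In the second case $2^{-j-1}\le\beta\le2^{-j}$. Telescoping gives, for $j<N$,

$$r'\sum_{n=2}^Ns_n\big(\varphi(b_n^j)-\varphi(b_{n-1}^j)\big)\ge-|s_1|^r-2^{-j}|s_j|^r+2^{-j-1}W_j.$$

For $j\ge N$ the left side is at least $-|s_1|^r$. Multiply by $\omega_j$ and sum over $j$. Summation by parts shows that

$$Q_N=\sum_{n=2}^Ns_n(h_n-h_{n-1})+\sum_{n=1}^N2^{3-n}|s_n|^r,$$

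and therefore

$$\tfrac12G+|s_1|^r\le r'Q_N.\tag{2.8}$$

Since $|s_n|\le2|b_n^1|$ and $W_1\le4G$, it follows that

$$\mathcal M_N^r\le2^r(|s_1|^r+W_1)\le2^{r+3}r'Q_N.\tag{2.9}$$

To estimate the variation, take $m<n\le N$ with $s_m\ne s_n$. Set

$$\nu=\max\{|s_m|,|s_n|\},\qquad \tau=\frac{|s_n-s_m|}{2\nu}\in(0,1].$$

Checking equal and opposite signs separately gives $|\psi(s_n)-\psi(s_m)|\ge\nu^r\tau$. Choose $j\ge1$ with $\tau/(8r)<2^{-j}\le\tau/(4r)$. For $i\in\{m,n\}$,

$$|\psi(b_i^j)-\psi(s_i)|\le(1-\sigma_j^r)\nu^r\le r2^{-j}\nu^r\le\nu^r\tau/4.$$

Hence $|\psi(b_n^j)-\psi(b_m^j)|\ge\nu^r\tau/2$. There are two cases.

If $m<j$, then $|s_n-s_m|=2\nu\tau\le16r2^{-m}\mathcal M_N$.

If $m\ge j$, we use $\kappa\ge r$ and $\sup_jj(j+1)2^{-j(\kappa-2)}<\infty$ to get

$$\begin{aligned}|s_n-s_m|^\kappa&\le2^{\kappa+1}\mathcal M_N^{\kappa-r}(8r2^{-j})^{\kappa-1}|\psi(b_n^j)-\psi(b_m^j)|\\&\le K_1\mathcal M_N^{\kappa-r}\,\omega_j2^{-j}\sum_{i=m+1}^n|\psi(b_i^j)-\psi(b_{i-1}^j)|.\end{aligned}$$

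Add these estimates over the consecutive pairs of any $n_0<\dots<n_k\le N$. The left endpoints are distinct and the intervals $(m,n]$ are disjoint. Thus

$$\mathcal V_{\kappa,N}^\kappa\le K_2\big(\mathcal M_N^\kappa+\mathcal M_N^{\kappa-r}G\big),$$

where $K_1,K_2$ depend only on $r,\kappa$. Now apply (2.8) and (2.9). $\square$

## 3 Main results

The following assumptions hold in Sections 3 and 4. The spaces $E_1,E_2$ are $p$-uniformly convex and uniformly smooth, and $A,B_1,B_2$ are as in (1.1). The mapping $T:E_1\to E_1$ is Bregman relatively nonexpansive, and

$$\Gamma=\Omega\cap F(T)\ne\emptyset.$$

The set $C_1\subseteq E_1$ is closed and convex and contains $\Gamma$; for instance, $C_1=E_1$. We fix $\lambda_1,\lambda_2>0$ and sequences $\theta_n\in\mathbb R$, $\alpha_n\in[0,1]$, $\rho_n>0$ with

$$\sup_n|\theta_n|<\infty,\qquad\limsup_n\alpha_n<1,\qquad\delta:=\inf_n\frac{\rho_n}q\big(pq-C_q\rho_n^{q-1}\big)>0.$$

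Here $C_q$ is the constant of Lemma 2.1 for $E_1$. Put

$$f(v)=\tfrac1p\|(I-M_{\lambda_2}^{B_2})Av\|^p,\qquad g(v)=A^*J_2(I-M_{\lambda_2}^{B_2})Av.$$

Finally, $\mu$ is a $\sigma$-finite measure and $S:E_1\to L^r(\mu)$ is a bounded linear operator, where $1<r<\infty$. The main example is an inclusion map. We apply (2.4)–(2.6) pointwise to the functions $s_n=Sx_n$ and set

$$\Phi_n(u)=\int\Big(\int_0^{Su}H_n(t)\,dt\Big)d\mu,\qquad u\in E_1.$$

**Algorithm 3.1.** *Choose $x_0,x_1\in E_1$ and $\varepsilon\ge0$. For $n\ge1$ compute*

$$\begin{cases}v_n=J^{-1}[Jx_n+\theta_n(Jx_n-Jx_{n-1})],\\ w_n=J^{-1}[Jv_n-\tau_ng(v_n)],\qquad z_n=N_{\lambda_1}^{B_1}w_n,\\ y_n=J^{-1}[\alpha_nJz_n+(1-\alpha_n)JTz_n],\\ C_{n+1}=\{u\in C_n:\Delta_p(y_n,u)\le\Delta_p(v_n,u)\},\\ x_{n+1}=\operatorname*{argmin}\limits_{u\in C_{n+1}}\{\Delta_p(x_0,u)+\varepsilon\Phi_n(u)\},\end{cases}\tag{3.1}$$

*where $\tau_n=\rho_nf(v_n)^{p-1}/\|g(v_n)\|^p$ if $g(v_n)\ne0$, and $\tau_n=0$ otherwise.*

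Neither $\|A\|$ nor $\|S\|$ is needed. For $\varepsilon=0$ this is the algorithm of [13], with one correction: we apply $N_{\lambda_1}^{B_1}$ also when $f(v_n)=0$. Without this, $B_1$ would never be used when $B_2=0$. Boundedness of $\theta_n$, validity of the step size condition from the first step, and $\Gamma\subseteq C_1$ are used tacitly in the proof in [13].

**Theorem 3.1.** *Under the assumptions above, let $x^*=\Pi_\Gamma x_0$. Algorithm 3.1 is well defined and has the following properties.*

1. *For every $\varepsilon\ge0$, $\{x_n\}$ converges in norm to a point $\bar x\in\Gamma$, and*
$$\Delta_p(\bar x,x^*)\le2^{r(r-1)}\varepsilon\|Sx^*\|_r^r.\tag{3.2}$$
*In particular, $\bar x=x^*$ if $\varepsilon=0$ or if the solution is unique.*

2. *If $\varepsilon>0$, then $Sx_n\to S\bar x$ almost everywhere. Moreover, for every $\kappa>2$ with $\kappa\ge r$,*
$$\Big\|\sup_n|Sx_n|\Big\|_r^r+\big\|\mathcal V_\kappa(Sx_n)\big\|_r^r\le K\Big(\|Sx_1\|_r^r+\|Sx^*\|_r^r+\frac{\Delta_p(x_0,x^*)}\varepsilon\Big),\tag{3.3}$$
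*where $K$ depends only on $r$ and $\kappa$.*

*Proof.* The argument has four steps.

**Step 1: The algorithm is well defined, $\Gamma\subseteq C_n$, and $\{x_n\}$ is bounded.**

Suppose that $x_n$ and a closed convex set $C_n\supseteq\Gamma$ have been constructed. Let $u\in\Gamma$. We first derive the descent estimate, as in [13]. By (2.3) and the monotonicity of $B_2$,

$$\langle g(v_n),v_n-u\rangle=pf(v_n)+\langle J_2(I-M_{\lambda_2}^{B_2})Av_n,\ M_{\lambda_2}^{B_2}Av_n-Au\rangle\ge pf(v_n).$$

In particular, $g(v_n)=0$ implies $f(v_n)=0$. Put $e_n=f(v_n)^p/\|g(v_n)\|^p$, with $e_n=0$ if $g(v_n)=0$. Since $\|g(v_n)\|^p\le\|A\|^p(pf(v_n))^{p-1}$, we have

$$f(v_n)\le p^{p-1}\|A\|^pe_n,\qquad\|Jw_n-Jv_n\|^q=\rho_n^qe_n.\tag{3.4}$$

Lemma 2.1 gives

$$\Delta_p(w_n,u)\le\Delta_p(v_n,u)-p\rho_ne_n+\frac{C_q}q\rho_n^qe_n\le\Delta_p(v_n,u)-\delta e_n.$$

By (2.1), (2.3) and the monotonicity of $B_1$,

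$$\Delta_p(z_n,u)+\Delta_p(w_n,z_n)\le\Delta_p(w_n,u).$$

Convexity and Definition 2.2 give $\Delta_p(y_n,u)\le\Delta_p(z_n,u)$. Hence

$$\Delta_p(y_n,u)+\Delta_p(w_n,z_n)+\delta e_n\le\Delta_p(v_n,u).\tag{3.5}$$

So $\Gamma\subseteq C_{n+1}$. The inequality defining $C_{n+1}$ is affine in $u$, so this set is closed and convex.

By Lemma 2.3, $\Phi_n$ is convex and $0\le\Phi_n(u)\le\|Su\|_r^r/r$. It is therefore continuous. By dominated convergence its Gâteaux derivative is $S^*H_n(Su)$. The function minimized in (3.1) is continuous, coercive and strictly convex, so $x_{n+1}$ exists and is unique.

For $n\ge2$ we have $H_{n-1}(s_n)=h_n$. The optimality condition for $x_n$ thus reads

$$\langle Jx_n-Jx_0,u-x_n\rangle+\varepsilon\int h_n(Su-s_n)\,d\mu\ge0,\qquad u\in C_n.$$

By (2.1), this is equivalent to

$$\Delta_p(x_0,x_n)+\Delta_p(x_n,u)\le\Delta_p(x_0,u)+\varepsilon\int h_n(Su-s_n)\,d\mu,\qquad u\in C_n.\tag{3.6}$$

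Put $k_r=2^{r(r-1)}$. For $a,t\ge0$ we have $t^{r-1}a\le k_ra^r+2^{-r}t^r$, as one sees by comparing $t$ with $2^ra$. Lemma 2.3 and Hölder's inequality therefore give

$$\int h_n(Sx^*-s_n)\,d\mu\le\|s_n\|_r^{r-1}\|Sx^*\|_r-2^{1-r}\|s_n\|_r^r\le k_r\|Sx^*\|_r^r-2^{-r}\|s_n\|_r^r.$$

Taking $u=x^*$ in (3.6), we obtain, for $n\ge2$,

$$\Delta_p(x_0,x_n)+\Delta_p(x_n,x^*)+2^{-r}\varepsilon\|s_n\|_r^r\le\Delta_p(x_0,x^*)+k_r\varepsilon\|Sx^*\|_r^r.\tag{3.7}$$

By Lemma 2.1, $\{x_n\}$ is bounded.

**Step 2: If $\varepsilon>0$, then (3.3) holds and $\{s_n\}$ converges almost everywhere and in $L^r$.**

Since $x_{n+1}\in C_n$, we may take $u=x_{n+1}$ in (3.6). This gives

$$\varepsilon\int h_n(s_n-s_{n+1})\,d\mu\le\Delta_p(x_0,x_{n+1})-\Delta_p(x_0,x_n),\qquad n\ge2.$$

Let $L=\sup_{n\ge1}\|s_n\|_r$, so that $\|h_n\|_{r'}\le L^{r-1}$. Summing over $n$, we find that the function $Q_N$ of Lemma 2.4 satisfies

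$$\int Q_N\,d\mu\le10L^r+\varepsilon^{-1}\Delta_p(x_0,x_N).$$

Let $\Lambda$ be the expression in parentheses in (3.3). By (3.7),

$$L^r\le2^rk_r\Lambda,\qquad \varepsilon^{-1}\Delta_p(x_0,x_N)\le k_r\Lambda.$$

Integrate the inequality of Lemma 2.4 and let $N\to\infty$. Monotone convergence yields (3.3).

In particular, $\mathcal V_\kappa(s_n)<\infty$ almost everywhere, so $s_n$ converges almost everywhere to a function $s$. Since $\sup_n|s_n|\in L^r$, also $\|s_n-s\|_r\to0$.

**Step 3: $\{x_n\}$ converges in norm.**

Let $\ell=\liminf_n\Delta_p(x_0,x_n)$. Choose a subsequence that realizes this lower limit and converges weakly, say to $\bar x$. The sets $C_n$ are nested and weakly closed, so $\bar x\in\bigcap_nC_n$. Weak lower semicontinuity gives $\Delta_p(x_0,\bar x)\le\ell$.

Take $u=\bar x$ in (3.6). If $\varepsilon=0$, the last term vanishes. If $\varepsilon>0$, weak continuity of $S$ and Step 2 give $S\bar x=s$, so this term tends to zero. In both cases

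$$\limsup_n\Delta_p(x_n,\bar x)\le\Delta_p(x_0,\bar x)-\ell\le0.$$

Thus $x_n\to\bar x$. Together with Step 2, this proves assertion 2.

**Step 4: $\bar x\in\Gamma$ and (3.2) holds.**

Since $\{\theta_n\}$ is bounded, $v_n\to\bar x$. Since $\bar x\in C_{n+1}$,

$$\Delta_p(y_n,\bar x)\le\Delta_p(v_n,\bar x)\to0,$$

so $y_n\to\bar x$. Now (3.5) with $u=x^*$ gives $e_n\to0$ and $\Delta_p(w_n,z_n)\to0$. The condition $\delta>0$ forces $\{\rho_n\}$ to be bounded. By (3.4) and Lemma 2.1,

$$f(v_n)\to0,\qquad w_n\to\bar x,\qquad z_n\to\bar x.$$

In particular, $M_{\lambda_2}^{B_2}Av_n\to A\bar x$. Passing to the limit in (2.3) gives $0\in B_1\bar x$ and $0\in B_2A\bar x$.

For large $n$,

$$JTz_n-Jz_n=\frac{Jy_n-Jz_n}{1-\alpha_n}\to0.$$

Hence $Tz_n\to\bar x$, and $\bar x\in F(T)$ by Definition 2.2. So $\bar x\in\Gamma$, and consequently $\Delta_p(x_0,\bar x)\ge\Delta_p(x_0,x^*)$. Letting $n\to\infty$ in (3.7) gives (3.2). $\square$

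We record two consequences. The first shows that a suitable $S$ exists whenever $E_1$ is a space of measurable functions in which norm convergence implies convergence in measure. A $\sigma$-finite measure may be replaced here by an equivalent probability measure.

**Corollary 3.2.** *Let $\mu$ be a probability measure, and suppose that $E_1$ is continuously embedded in $L^0(\mu)$. There are $r\in(1,2)$ and a measurable weight $\pi>0$, depending only on the embedding, such that $Su=\pi u$ is bounded into $L^r(\mu)$. With this $S$ and any $\varepsilon>0$, Algorithm 3.1 converges to a point of $\Gamma$ both in norm and almost everywhere. Moreover, $\mathcal V_\kappa(x_n)<\infty$ almost everywhere for every $\kappa>2$.*

*Proof.* A uniformly convex space has Rademacher type $t$ for some $t\in(1,2]$ [21]. Nikishin's theorem [25, III.H] states that a continuous linear operator from a space of type $t$ into $L^0(\mu)$ becomes bounded into $L^{t,\infty}(\mu)$ after multiplication by a suitable positive function. Take $1<r<t$, use $L^{t,\infty}(\mu)\subseteq L^r(\mu)$, and apply Theorem 3.1. $\square$

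Taking normal cones for $B_1$ and $B_2$ gives the second.

**Corollary 3.3.** *Let $C\subseteq E_1$ and $Q\subseteq E_2$ be closed and convex, with $\Gamma=\{x\in C\cap F(T):Ax\in Q\}\ne\emptyset$. Then Theorem 3.1 holds with $\Pi_C$ in place of $N_{\lambda_1}^{B_1}$ and the metric projection $P_Q$ in place of $M_{\lambda_2}^{B_2}$.*

## 4 An explicit algorithm for subspaces of $L^p$

The last line of (3.1) is a convex minimization over the same set as in (1.2), with a different objective. In subspaces of $L^p$ an ordinary Bregman projection suffices.

**Theorem 4.1.** *In addition to the assumptions of Section 3, let $r=p$, let $S:E_1\to L^p(\mu)$ be an isometry, and let $0<\varepsilon\le1/2$. Replace the last line of (3.1) by*

$$x_{n+1}=\Pi_{C_{n+1}}J^{-1}(Jx_0-\varepsilon S^*h_n),\tag{4.1}$$

*where $h_n$ is given by (2.5). Put $x^*=\Pi_\Gamma x_0$ and $R=\max\{\|x_0\|,\|x_1\|,\|x^*\|\}$.*

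*Then $x_n$ converges in norm to some $\bar x\in\Gamma$ with $\Delta_p(\bar x,x^*)\le\varepsilon(7R)^p$, and $Sx_n\to S\bar x$ almost everywhere. For every $\kappa>2$ with $\kappa\ge p$,*

$$\Big\|\sup_n|Sx_n|\Big\|_p^p+\big\|\mathcal V_\kappa(Sx_n)\big\|_p^p\le K(p,\kappa)\,\frac{R^p}\varepsilon.\tag{4.2}$$

*Proof.* Inequality (3.5) still holds. So $\Gamma\subseteq C_n$ and the iterates are defined.

We show by induction that $\|x_n\|\le6R$. Suppose that $\|x_n\|\le6R<t:=\|x_{n+1}\|$. By Lemma 2.3, $\|S^*h_n\|\le\|x_n\|^{p-1}\le t^{p-1}$. Then (2.2) with $u=x^*$ gives

$$t^{p-1}(t-R)\le\langle Jx_{n+1},x_{n+1}-x^*\rangle\le(R^{p-1}+\varepsilon t^{p-1})(t+R)\le\tfrac23t^{p-1}(t+R).$$

Hence $t\le5R$, a contradiction.

By (2.1) and (2.2), for $n\ge2$ and $u\in C_n$,

$$\Delta_p(x_0,x_n)+\Delta_p(x_n,u)\le\Delta_p(x_0,u)+\varepsilon\int h_{n-1}(Su-s_n)\,d\mu.\tag{4.3}$$

This is (3.6) with $h_{n-1}$ in place of $h_n$, and we must control the difference.

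Let $D$ be the Bregman distance of $|\cdot|^p/p$ on $\mathbb R$. Since $S$ is an isometry, $\Delta_p(x,y)=\int D(Sx,Sy)\,d\mu$. Identity (2.1) on $\mathbb R$ and $D\ge0$ give

$$(\varphi(s_n)-\varphi(s_{n-1}))(s_n-s_{n+1})\le D(s_{n-1},s_n)+D(s_n,s_{n+1}).$$

The right side is nonnegative, so the inequality survives multiplication of the left side by a number in $[0,1]$. By Lemma 2.3,

$$\int(h_n-h_{n-1})(s_n-s_{n+1})\,d\mu\le\Delta_p(x_{n-1},x_n)+\Delta_p(x_n,x_{n+1}).$$

Combining this with (4.3) at $u=x_{n+1}$ yields

$$\begin{aligned}\varepsilon\int h_n(s_n-s_{n+1})\,d\mu\le{}&\Delta_p(x_0,x_{n+1})-\Delta_p(x_0,x_n)\\&+\varepsilon\Delta_p(x_{n-1},x_n)-(1-\varepsilon)\Delta_p(x_n,x_{n+1}).\end{aligned}$$

Since $\varepsilon\le1-\varepsilon$, summation gives

$$\int Q_N\,d\mu\le10(6R)^p+\varepsilon^{-1}\Delta_p(x_0,x_N)+\Delta_p(x_1,x_2)\le\frac{14(6R)^p}\varepsilon.$$

Lemma 2.4 now implies (4.2). As before, $s_n$ converges almost everywhere and in $L^p$.

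Step 3 of the proof of Theorem 3.1 applies with (4.3) in place of (3.6), and shows that $x_n\to\bar x\in\bigcap_nC_n$. Step 4 shows that $\bar x\in\Gamma$. Finally, for $u=x^*$ the integral in (4.3) is at most $(6R)^{p-1}\cdot7R$. Passing to the limit and using $\Delta_p(x_0,\bar x)\ge\Delta_p(x_0,x^*)$ gives the bound on $\Delta_p(\bar x,x^*)$. $\square$

### 4.1 Sobolev spaces

Let $U\subseteq\mathbb R^d$ be open and $2\le p<\infty$. Give $E_1=W^{k,p}(U)$ the norm $(\sum_{|\gamma|\le k}\|\partial^\gamma u\|_p^p)^{1/p}$. Then $Su=(\partial^\gamma u)_{|\gamma|\le k}$ is an isometry into the $L^p$ space of finitely many disjoint copies of $U$. Theorem 4.1 gives the following.

**Corollary 4.2.** *With this $E_1$ and $S$, and $0<\varepsilon\le1/2$, the iterates (4.1) converge in $W^{k,p}(U)$ to a point of $\Gamma$. All their derivatives of order at most $k$ converge almost everywhere and are dominated by one function in $L^p(U)$.*

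## 5 Counterexamples

We now show that two restrictions in our theorems are necessary. Take

$$E_1=E_2=L^2(0,1),\qquad A=T=I,\qquad B_2=0,\qquad x_0=0,\qquad B_1=\partial F,$$

where $F$ is a continuous convex function that attains its minimum. Then $\Gamma=\operatorname{argmin}F$, and $x^*$ is the minimizer of least norm.

A *deterministic resolvent method* is any rule of the following kind. At step $n$ it chooses a query $q_n\in L^2$, a parameter $\lambda_n>0$ and an output $o_n\in L^2$, as functions of the earlier answers. It then receives the answer

$$a_n=(I+\lambda_n\partial F)^{-1}q_n.$$

Algorithm 3.1, for any $\varepsilon\ge0$, and its variant (4.1) are such methods.

**Theorem 5.1.** *Consider any deterministic resolvent method.*

1. *If its outputs converge in measure to $x^*$ for every $F$, then for some $F$ they diverge almost everywhere.*
2. *If its outputs converge in measure to the minimizer for every $F$ with a unique minimizer, then for some such $F$ we have $\mathcal V_2(o_n)=\infty$ almost everywhere.*

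*Proof.* We choose two series and then build $F$ while the method runs.

**Step 1: The series.**

For assertion 1 we use Menshov's theorem [17]: there are an orthonormal system $\{\phi_i\}_{i\ge0}$ in $L^2(0,1)$ and $\{c_i\}\in\ell^2$ such that $\sum_ic_i\phi_i$ diverges almost everywhere.

For assertion 2 let $R_i$ be the Rademacher functions. Brownian motion $W$ almost surely has infinite $2$-variation on $[0,1]$; see [23]. By continuity of its paths, for each $l\ge1$ there is $N$ such that $(W(i/N))_{0\le i\le N}$ has $2$-variation greater than $l2^l$ with probability greater than $1-2^{-l}$.

This is an open condition on the vector. By the multivariate central limit theorem, for some multiple $m_l$ of $N$ the same statement holds for

$$m_l^{-1/2}(R_1+\dots+R_i),\qquad0\le i\le m_l.$$

Let $\{c_i\}_{i\ge1}$ consist of consecutive blocks, the $l$-th having $m_l$ terms equal to $2^{-l}m_l^{-1/2}$. Then $\{c_i\}\in\ell^2$, and the partial sums of $\sum_ic_iR_i$ have infinite $2$-variation almost everywhere. The same is true with any subsequence of $\{R_i\}$, since the joint distribution is unchanged.

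**Step 2: The answers.**

The steps $n=1,2,\dots$ are grouped into stages $k=0,1,\dots$. If stage $k$ ends, its last step is called $n_k$. Put $X_0=0$. At a step $n$ of stage $k$ we use the following data.

- For assertion 1: $e=\phi_0$, $X_k=\sum_{i=1}^kc_i\phi_i$, and $P_n$ is the orthogonal projection onto $\operatorname{span}\{\phi_0,\dots,\phi_k\}$.
- For assertion 2: $e=1$, $X_k=\sum_{i=1}^kc_iR_{n_{i-1}+1}$, and $P_n$ is averaging over the dyadic intervals of length $2^{-n}$.

Let $I_0=[0,1]$. Given $q_n$, choose a nondegenerate closed interval $I_n\subseteq I_{n-1}$ of length at most $2^{-n}$ that does not contain $\langle q_n,e\rangle$. Set

$$K_n=\{x:P_nx\in X_k+I_ne\}.$$

These sets are nonempty, closed, convex and nested. Since $X_k\perp e$ and $P_ne=e$, we have $q_n\notin K_n$.

Choose $\gamma_n\in(0,1]$ so small that

$$\gamma_n\operatorname{dist}(a_i,K_n)^2\le F_i(a_i)\qquad(i<n),\tag{5.1}$$

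and define

$$F_n=\max_{i\le n}\gamma_i\operatorname{dist}(\cdot,K_i)^2,\qquad a_n=(I+\lambda_n\partial F_n)^{-1}q_n.$$

Since $0\le F_n\le\operatorname{dist}(\cdot,K_n)^2$, we have $\partial F_n=\{0\}$ on $K_n$. Thus $a_n\in K_n$ would force $q_n=a_n\in K_n$. Hence $F_n(a_n)>0$, and (5.1) can be met at every later step.

Stage $k$ ends at the first of its steps $n$ for which some $t_k\in I_n$ satisfies

$$\int_0^1\min\{1,|o_n-X_k-t_ke|\}\le2^{-k}.\tag{5.2}$$

Let $t$ be the common point of the intervals $I_n$. If a stage $k$ never ends, let $X=X_k$. Otherwise let $X$ be the $L^2$ limit of the $X_k$. In either case $X+te\in\bigcap_nK_n$.

The function $F=\sup_nF_n$ is convex and satisfies $0\le F\le\|\cdot-X-te\|^2$. It is therefore continuous, and $\operatorname{argmin}F=\bigcap_nK_n$.

We have $F\ge F_n$, and (5.1) gives $F(a_n)=F_n(a_n)$. Hence $\partial F_n(a_n)\subseteq\partial F(a_n)$, so that $a_n=(I+\lambda_n\partial F)^{-1}q_n$. The run just constructed is thus the run of the method on $F$.

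**Step 3: Conclusion.**

Suppose that stage $k$ never ends. Then $X_k+te$ is the minimizer of least norm in case 1, and the only minimizer in case 2. By hypothesis $o_n\to X_k+te$ in measure. So (5.2) eventually holds with $t_k=t$, a contradiction.

Every stage therefore ends. By (5.2) and $|t_k-t|\le2^{-k}$,

$$\sum_k|o_{n_k}-X_k-te|<\infty\quad\text{almost everywhere}.$$

In case 1, $\{X_k\}$ diverges almost everywhere, and hence so does $\{o_n\}$.

In case 2, $\mathcal V_2(X_k)=\infty$ almost everywhere, and an absolutely summable perturbation does not change this. Hence $\mathcal V_2(o_n)=\infty$ almost everywhere. Since $P_n\to I$ strongly, $X+te$ is the only minimizer. $\square$

Assertion 1 applies to Algorithm 3.1 with $\varepsilon=0$, that is, to the scheme (1.2). There is therefore a problem on which that scheme diverges almost everywhere. On the same problem, the iterates (4.1) with $S=I$ converge almost everywhere for every $0<\varepsilon\le1/2$. Assertion 2 shows that in $L^2(0,1)$ the range $\kappa>2$ in (3.3) and (4.2) cannot be enlarged.
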